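\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bp}{\boldsymbol{p}}
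\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\zero}{\boldsymbol{0}}

\title{Lifted Extragradient Methods:\\ Optimal Componentwise Rates for Constrained Monotone Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Greedy Mini-Extragradient method of Liu and Xia seeks a zero of a monotone mapping $F$ inside a convex set $\Omega\subseteq\R^n$, with stepsizes set by componentwise Lipschitz constants $l_i$. Its bound on $\|F\|_\infty^2$ after $K$ iterations is $O((nl_{\max}^2+L^2)R^2/K)$, where $L$ is the global Lipschitz constant and $R$ is the initial distance to a solution. This leaves two issues open: (i) whether small $l_i$ allow any improvement over the classical extragradient bound $O(L^2R^2/K)$, and (ii) what the best possible bound is. We settle both by lifting the equation to a problem in a feasible point and a displacement, penalized by a squared weighted $\ell_1$-norm. A simple method for the lifted problem, which needs neither $L$ nor $R$, produces feasible points with $|F_i|^2=O(l_iLR^2/K+L^2R^2/K^2)$ for all $i$. A cutting-plane method improves this to
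\[
|F_i|^2=O\!\left(\frac{l_iLR^2}{K}+\frac{L^2R^2}{K^3}\right),\qquad i=1,\dots,n,
\]
after $K$ evaluations of $F$, with no logarithmic factor and no dependence on $n$. We prove that the resulting bound on $\|F\|_\infty^2$ is optimal among deterministic methods, up to an absolute constant, for all $l_{\max}\le L$ and $n\ge4K+5$. The lower bound holds when $\Omega$ is a half-space, and in higher dimension its first term also applies to randomized methods. In particular, the $O(L^2R^2/K^2)$ rate of anchored methods does not extend to constrained equations.
\end{abstract}

\section{Introduction}

Equilibrium conditions of games and optimality conditions of convex-concave problems give rise to equations $F(\bx)=\zero$ with a monotone mapping $F$. Often the solution is also required to lie in a known convex set $\Omega$, which may encode signs, bounds, or a budget. An approximate solution is then a point of $\Omega$ at which every component of $F$ is small.

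The basic tool for such problems is the Extragradient (EG) method \cite{Korpelevich}. Let $L$ be the Lipschitz constant of $F$, and let $R$ bound the initial distance to a solution. With a hyperplane projection step \cite{SolodovSvaiter}, EG finds a feasible point with squared residual $O(L^2R^2/K)$ in $K$ iterations. A recent analysis is \cite[Theorem~3.4]{YoonPolyak}, whose distance estimate is unaffected by projecting onto $\Omega$. When $\Omega=\R^n$, anchoring improves the bound to $O(L^2R^2/K^2)$ \cite{YoonRyu,LeeKim}. Constrained versions of anchoring \cite{Cai} bound the tangent residual of the associated variational inequality, which can vanish where $F$ does not (Remark~\ref{rem:tangent}). Other variants remove the need to know $L$ \cite{Shen,Ou}.

Liu and Xia \cite{LiuXia} proposed to exploit the componentwise Lipschitz constants $l_1,\dots,l_n$ used in coordinate descent \cite{Nesterov}. Their main theorem \cite[Theorem~3.7]{LiuXia} states that the Greedy Mini-Extragradient (G-Mini-EG) method, with parameter $\rho\in(0,1)$, generates feasible iterates such that
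\begin{equation}\label{eq:source}
\min_{0\le k\le K}\|F(\bx_k)\|_\infty^2\le\frac{(\sqrt n\,l_{\max}+\rho L)^2R^2}{\rho^2(1-\rho)^2(K+1)},\qquad l_{\max}=\max_i l_i.
\end{equation}

This theory has two gaps. (i) The right-hand side of \eqref{eq:source} is at least $L^2R^2/(K+1)$, however small the $l_i$ are. For general $\Omega$, we know of no earlier bound of smaller order. (ii) The lower bounds we know of concern unconstrained equations or variational inequalities, and do not measure the cost of insisting on both feasibility and a small value of $F$. We therefore ask:
\begin{enumerate}
\item Can componentwise constants improve the rate itself, for a method whose iterations cost about as much as those of G-Mini-EG?
\item What is the best possible right-hand side in \eqref{eq:source}?
\end{enumerate}
We answer these questions with two Lifted Extragradient (Lifted-EG) methods and a matching lower bound. The paper contributes the following.
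\begin{itemize}
\item Reflected Lifted-EG uses two evaluations of $F$ and one projection per iteration, apart from a logarithmic number of rejected steps in the whole run. It needs neither $L$ nor $R$, and attains $|F_i|^2=O((l_i+L/K)LR^2/K)$ for every $i$ and every $K$ (Theorem~\ref{thm:reflected}).
\item Centroid Lifted-EG attains $|F_i|^2=O((l_i+L/K^2)LR^2/K)$ (Theorem~\ref{thm:centroid}). With $\kappa=L/l_{\max}$, this improves the EG bound by a factor of order $\min\{\kappa,K^2\}$. It improves \eqref{eq:source} by a factor of order at least $\min\{\kappa+n/\kappa,K^2\}$. The same complexity is available without $L$ and $R$ (Corollary~\ref{cor:free}).
\item For $n\ge4K+5$, no deterministic method does better. The minimax value of $\|F\|_\infty^2$ at a feasible output after $K$ evaluations is
\begin{equation}\label{eq:minimax}
\Theta\!\left(\frac{l_{\max}LR^2}{K}+\frac{L^2R^2}{K^3}\right)
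\end{equation}
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\end{itemize}

The second term of \eqref{eq:minimax} has close relatives. If $F$ is affine with a skew-symmetric matrix, minimizing $\|F\|_\infty$ over a ball is an $\ell_2$--$\ell_1$ matrix game, whose complexity is $\varepsilon^{-2/3}$ up to logarithms \cite{Kornowski,Karmarkar}. Deep cuts at stable centers give fast rates on $\ell_1$-balls \cite{MartinezRubio,Loginov}. In particular, Loginov et al.\ \cite{Loginov} take EG steps from Steiner points and obtain a weak gap $\widetilde O(K^{-2})$ there. Our second method follows their pattern of center, EG step, cut, and certificate. The new ingredients are the lifting, which turns a certificate into a bound on each component of a nonlinear $F$ at a feasible point, and a choice of center that handles the product of an $\ell_2$-ball and an $\ell_1$-ball without logarithmic loss.

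Section~\ref{sec:prelim} states the assumptions and recalls G-Mini-EG. Section~\ref{sec:methods} develops the lifting and the two methods. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} lists what remains open. The appendices treat unknown parameters and randomized methods.

\medskip
\noindent\textbf{Notation.} Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $e_i$ for the $i$th coordinate vector, $P_\Omega$ for the projection onto $\Omega$, and $t_+=\max\{t,0\}$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ in our results are absolute.

\section{Preliminaries}\label{sec:prelim}

Given $F:\R^n\to\R^n$ and a closed convex set $\Omega\subseteq\R^n$, we study the problem
\begin{equation}\label{eq:problem}
F(\bx)=\zero,\qquad \bx\in\Omega.
\end{equation}
As in \cite{LiuXia}, a solution $\bx^*$ is assumed to exist, and $F$ may be evaluated anywhere in $\R^n$. The initial point satisfies $\|\bx_0-\bx^*\|\le R$ with $R>0$. After one projection we may take $\bx_0\in\Omega$. Our three assumptions are also those of \cite{LiuXia}.

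\begin{assumption}\label{as:mono}
$\ip{F(\bx)-F(\by)}{\bx-\by}\ge0$ for all $\bx,\by\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:lip}
$\|F(\bx)-F(\by)\|\le L\|\bx-\by\|$ for all $\bx,\by\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:comp}
There are known constants $l_1,\dots,l_n\in(0,L]$ such that
\begin{equation}\label{eq:comp}
|F_i(\bx+te_i)-F_i(\bx)|\le l_i|t|,\qquad\forall\,\bx\in\R^n,\ t\in\R,\ i=1,\dots,n.
\end{equation}
\end{assumption}

The ratio $\kappa=L/l_{\max}$ can be arbitrarily large. For example, a bilinear coupling term in a saddle-point problem contributes to $L$ and to none of the $l_i$.

G-Mini-EG picks an index $i_k$ maximizing $|F_i(\bx_k)|$ and sets
\[
\by_k=\bx_k-\frac{\rho}{l_{i_k}}F_{i_k}(\bx_k)e_{i_k},\qquad
\bx_{k+1}=P_\Omega\!\left(\bx_k-\frac{\ip{F(\by_k)}{\bx_k-\by_k}}{\|F(\by_k)\|^2}F(\by_k)\right).
\]
A small $l_{i_k}$ permits a long trial step. However, $\|F(\by_k)\|$ may grow in proportion to that step, which cancels the gain. This is the origin of the term $\rho L$ in \eqref{eq:source}.

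\begin{remark}\label{rem:tangent}
Problem \eqref{eq:problem} is more demanding than the variational inequality $\zero\in F(\bx)+N_\Omega(\bx)$, where $N_\Omega$ is the normal cone. Take $F(\bx)=(x_2,-x_1)$ and $\Omega=\{x_1\ge0\}$, so that $\bx^*=\zero$. At $(0,s)$ with $s>0$, the tangent residual $\operatorname{dist}(\zero,F+N_\Omega)$ is zero, whereas $\|F\|_\infty=s$.
\end{remark}

\section{Lifted Extragradient Methods and Convergence Analysis}\label{sec:methods}

G-Mini-EG recomputes the displacement $\by_k-\bx_k$ from scratch in every iteration. We make it a variable $\bw$ that is updated together with $\bx$.

\subsection{The Lifted Mapping}\label{sec:lift}

For $\bz=(\bx,\bw)$ and $\bzeta=(\bu,\bv)$ in $\R^n\times\R^n$, define
\begin{equation}\label{eq:lift}
\begin{aligned}
q(\bw)&=\sum_{i=1}^n\sqrt{l_i}\,|w_i|,\\
\Phi(\bz)&=\big(F(\bx)+F(\bx+\bw),\ F(\bx)\big),\\
\Gamma(\bz,\bzeta)&=\ip{\Phi(\bz)}{\bz-\bzeta}+2q(\bw)^2-2q(\bv)^2.
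\end{aligned}
\end{equation}
We write $\bz_0=(\bx_0,\zero)$ and $\bz^*=(\bx^*,\zero)$. Under Assumption~\ref{as:lip}, $\Phi$ is the sum of the two $\sqrt2L$-Lipschitz mappings $(F(\bx),F(\bx))$ and $(F(\bx+\bw),\zero)$. Hence it is $3L$-Lipschitz.

\begin{remark}
For fixed $\bx$, the function $\ip{F(\bx)}{\bw}+2q(\bw)^2$ is minimized at $\bw=-F_i(\bx)e_i/(4l_i)$, where $i$ maximizes $|F_i(\bx)|/\sqrt{l_i}$. Exact minimization in $\bw$ thus gives a greedy mini-extragradient step with $\rho=1/4$.
\end{remark}

The mapping $\Phi$ need not be monotone. The next two lemmas show that the penalty compensates for this.

\begin{lemma}\label{lem:onesided}
Let $F$ be continuous and monotone, and let \eqref{eq:comp} hold. Then
\[
\ip{F(\bx+\bw)-F(\bx)}{\bw}\le q(\bw)^2,\qquad\forall\,\bx,\bw\in\R^n.
\]
\end{lemma}

\begin{proof}
First let $F$ be continuously differentiable. At every point, the symmetric part $\boldsymbol S$ of its Jacobian is positive semidefinite and has $s_{ii}\le l_i$. Thus $|s_{ij}|\le\sqrt{l_il_j}$ and $\bw^T\boldsymbol S\bw\le q(\bw)^2$. Integrating from $\bx$ to $\bx+\bw$ proves the claim. In general, convolve $F$ with a smooth compactly supported probability density. This preserves monotonicity and \eqref{eq:comp}, and the convolutions converge pointwise to $F$ as the support shrinks to the origin.
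\end{proof}

\begin{lemma}\label{lem:pair}
Under the hypotheses of Lemma~\ref{lem:onesided}, all $\bz=(\bx,\bw)$ and $\bzeta=(\bu,\bv)$ satisfy
\begin{equation}\label{eq:pair}
\Gamma(\bz,\bzeta)\ge\ip{F(\bu)}{\bx+\bw-\bu}+\ip{F(\bu+\bv)}{\bx-\bu-\bv}+q(\bw)^2-2q(\bv)^2.
\end{equation}
In particular, $\Gamma(\bz,\bz^*)\ge q(\bw)^2\ge0$.
\end{lemma}

\begin{proof}
With $\by=\bx+\bw$, regrouping the terms gives
\[
\ip{\Phi(\bz)}{\bz-\bzeta}=\ip{F(\by)}{\by-\bu}+\ip{F(\bx)}{\bx-\bu-\bv}-\ip{F(\by)-F(\bx)}{\bw}.
\]
Apply monotonicity to the pair $(\by,\bu)$ in the first term and to the pair $(\bx,\bu+\bv)$ in the second. Lemma~\ref{lem:onesided} bounds the third. This proves \eqref{eq:pair}. For $\bzeta=\bz^*$, both inner products in \eqref{eq:pair} vanish.
\end{proof}

Given points $\bz_1,\dots,\bz_K$ and weights $\lambda_k\ge0$ with sum one, put
\begin{equation}\label{eq:average}
\bar\bz=(\bar\bx,\bar\bw)=\sum_{k=1}^K\lambda_k\bz_k,\qquad G(\bzeta)=\sum_{k=1}^K\lambda_k\Gamma(\bz_k,\bzeta).
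\end{equation}
Weights for which $G$ is uniformly small form an accuracy certificate in the sense of \cite{NOR}. The following lemma converts such a certificate into a bound on $F(\bar\bx)$ itself, with no normal cone term.

\begin{lemma}\label{lem:cert}
Under the hypotheses of Lemma~\ref{lem:onesided}, suppose that $G(\bz^*)\le a^2$ for some $a>0$. Then $q(\bar\bw)\le a$, and
\begin{equation}\label{eq:cert}
-\ip{F(\bar\bx)}{\bd}\le G(\bar\bx,\bar\bw+\bd)+2a^2+6a\,q(\bd)+3q(\bd)^2,\qquad\forall\,\bd\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:pair} is convex in $\bz$, so its value at $\bar\bz$ is a lower bound for $G(\bzeta)$. Taking $\bzeta=\bz^*$ gives $q(\bar\bw)^2\le a^2$. Taking $\bzeta=(\bar\bx,\bv)$ with $\bv=\bar\bw+\bd$ gives
\[
\begin{aligned}
G(\bar\bx,\bv)&\ge\ip{F(\bar\bx)}{\bar\bw}-\ip{F(\bar\bx+\bv)}{\bv}+q(\bar\bw)^2-2q(\bv)^2\\
&\ge-\ip{F(\bar\bx)}{\bd}+q(\bar\bw)^2-3q(\bv)^2,
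\end{aligned}
\]
where the second line uses Lemma~\ref{lem:onesided}. Finally, $q(\bv)\le q(\bar\bw)+q(\bd)$ and $q(\bar\bw)\le a$ imply $3q(\bv)^2-q(\bar\bw)^2\le2a^2+6a\,q(\bd)+3q(\bd)^2$.
\end{proof}

\subsection{Reflected Lifted-EG}

An inexpensive certificate comes from applying the forward-reflected-backward step of Malitsky and Tam \cite{MalitskyTam} to \eqref{eq:lift}. Set $\br_0=\zero$ and $\eta_0=1/l_{\max}$. For $k\ge1$, Reflected Lifted-EG computes $\bz_k=(\bx_k,\bw_k)$ by
\begin{equation}\label{eq:reflected}
\boxed{
\begin{aligned}
(\bx_k',\bw_k')&=\bz_{k-1}-\eta_k\Phi(\bz_{k-1})-\br_{k-1},\\
\bx_k&=P_\Omega(\bx_k'),\\
\bw_k&=\arg\min_{\bw}\Big\{2\eta_kq(\bw)^2+\tfrac12\|\bw-\bw_k'\|^2\Big\},\\
\br_k&=\eta_k\big(\Phi(\bz_k)-\Phi(\bz_{k-1})\big).
\end{aligned}}
\end{equation}
Here $\eta_k$ is the first of $\eta_{k-1},\eta_{k-1}/2,\eta_{k-1}/4,\dots$ for which
\begin{equation}\label{eq:test}
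\|\br_k\|\le\tfrac12\|\bz_k-\bz_{k-1}\|.
\end{equation}
The output after $K$ iterations is $\bar\bx_K=\sum_{k=1}^K\eta_k\bx_k/\sum_{k=1}^K\eta_k\in\Omega$.

\begin{remark}\label{rem:cost}
(i) The test \eqref{eq:test} passes whenever $\eta_k\le1/(6L)$. Hence $\eta_k\ge1/(12L)$ for all $k$, and the whole run contains at most $\log_2(12\kappa)$ halvings. The first $K$ iterations use at most $2K+2\log_2(12\kappa)+1$ evaluations of $F$.

(ii) The update of $\bw_k$ soft-thresholds the $i$th entry of $\bw_k'$ at level $4\eta_ks\sqrt{l_i}$. The scalar $s$ solves $s=\sum_i\sqrt{l_i}\,(|w'_{k,i}|-4\eta_ks\sqrt{l_i})_+$ and is found by sorting, in $O(n\log n)$ operations.
\end{remark}

The next estimate is the usual one for this type of step. We prove it to make clear that monotonicity of $\Phi$ is not needed.

\begin{lemma}\label{lem:energy}
The iterates of \eqref{eq:reflected} satisfy, for all $K\ge1$ and $\bzeta\in\Omega\times\R^n$,
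\[
\sum_{k=1}^K\eta_k\Gamma(\bz_k,\bzeta)+\tfrac14\|\bz_K-\bzeta\|^2\le\tfrac12\|\bz_0-\bzeta\|^2.
\]
\end{lemma}

\begin{proof}
Let $\bdelta_k=\bz_k-\bz_{k-1}$ and
\[
E_k=\tfrac12\|\bz_k-\bzeta\|^2-\ip{\br_k}{\bz_k-\bzeta}+\|\br_k\|^2\ \ge\ \tfrac14\|\bz_k-\bzeta\|^2.
\]
The optimality conditions for $\bx_k$ and $\bw_k$, together with $\eta_k\Phi(\bz_{k-1})=\eta_k\Phi(\bz_k)-\br_k$, give
\[
\begin{aligned}
\eta_k\Gamma(\bz_k,\bzeta)&\le\ip{\br_k-\br_{k-1}-\bdelta_k}{\bz_k-\bzeta}\\
&=E_{k-1}-E_k-\big\|\br_{k-1}+\tfrac12\bdelta_k\big\|^2-\big(\tfrac14\|\bdelta_k\|^2-\|\br_k\|^2\big).
\end{aligned}
\]
By \eqref{eq:test}, this is at most $E_{k-1}-E_k$. Sum over $k$ and use $E_0=\frac12\|\bz_0-\bzeta\|^2$.
\end{proof}

\begin{theorem}\label{thm:reflected}
Under Assumptions~\ref{as:mono}--\ref{as:comp}, for every $K\ge1$ the output $\bar\bx_K\in\Omega$ of \eqref{eq:reflected} satisfies
\begin{equation}\label{eq:rate1}
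|F_i(\bar\bx_K)|^2\le1944\left(l_i+\frac{6L}{K}\right)\frac{LR^2}{K},\qquad i=1,\dots,n.
\end{equation}
The same bound holds for $\|F(\bar\bx_K)\|^2$ with $\sum_jl_j$ in place of $l_i$.
\end{theorem}

\begin{proof}
In \eqref{eq:average}, take $\lambda_k$ proportional to $\eta_k$. Put $\sigma=6L/K$ and $a=\sqrt\sigma R$. By Lemma~\ref{lem:energy} and $\eta_k\ge1/(12L)$,
\[
G(\bzeta)\le\sigma\|\bz_0-\bzeta\|^2,\qquad\forall\,\bzeta\in\Omega\times\R^n.
\]
In particular, $G(\bz^*)\le a^2$. Since $\Gamma(\cdot,\bz^*)\ge0$, Lemma~\ref{lem:energy} also gives $\|\bz_k-\bz^*\|\le\sqrt2R$ for every $k$. Therefore $\|\bar\bz-\bz_0\|\le(1+\sqrt2)R$.

Let $\bd$ satisfy $q(\bd)^2+\sigma\|\bd\|^2=4a^2$. Lemma~\ref{lem:cert} and the Cauchy--Schwarz inequality yield
\[
\begin{aligned}
-\ip{F(\bar\bx_K)}{\bd}&\le\big((1+\sqrt2)a+\sqrt\sigma\|\bd\|\big)^2+2a^2+6a\,q(\bd)+3q(\bd)^2\\
&\le8a^2+a\big(5\sqrt\sigma\|\bd\|+6q(\bd)\big)+12a^2\\
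&\le(20+2\sqrt{61})a^2\le36a^2.
\end{aligned}
\]
The same holds for $-\bd$. By homogeneity,
\[
\ip{F(\bar\bx_K)}{\bd}^2\le324a^2\big(q(\bd)^2+\sigma\|\bd\|^2\big),\qquad\forall\,\bd\in\R^n.
\]
The choice $\bd=e_i$ gives \eqref{eq:rate1}. For the last claim, take $\bd=F(\bar\bx_K)$ and use $q(\bd)^2\le\|\bd\|^2\sum_jl_j$.
\end{proof}

Once $K\ge\kappa$, the bound \eqref{eq:rate1} is $O(l_{\max}LR^2/K)$, which Section~\ref{sec:lower} shows to be optimal. For $K<\kappa$, the term $L^2R^2/K^2$ dominates, and we now improve it.

\subsection{Centroid Lifted-EG}

Lemma~\ref{lem:cert} needs a certificate only for displacements in a weighted $\ell_1$-ball. The Euclidean estimate of Lemma~\ref{lem:energy} does not benefit from this restriction, but a cutting-plane method does.

Fix $K\ge1$, and suppose for now that $L$ and $R$ are known. In this subsection, $q$ and $\Gamma$ are formed with the enlarged constants
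\[
\tilde l_i=l_i+(160/K)^2L
\]
in place of $l_i$. These also satisfy \eqref{eq:comp}, so the lemmas of Section~\ref{sec:lift} remain valid. Set
\[
\tau=\frac{3R}{\sqrt K},\qquad a=5\sqrt L\,\tau,\qquad
D=\{(\bu,\bv):\bu\in\Omega,\ \|\bu-\bx_0\|\le R,\ q(\bv)\le2a\}.
\]
Let $\pi_0(\bz)=(2\tau)^{-2n}\exp(-\|\bz-\bz_0\|_1/\tau)$, a Laplace probability density on $\R^{2n}$. For $k=1,\dots,K$, Centroid Lifted-EG computes
\begin{equation}\label{eq:centroid}
\boxed{
\begin{aligned}
\bc_k&=\int\bz\,\pi_{k-1}(\bz)\,d\bz,\\
\bz_k&=\arg\min_{\bz=(\bx,\bw)\in D}\Big\{\ip{\Phi(\bc_k)}{\bz}+2q(\bw)^2+\tfrac{3L}{2}\|\bz-\bc_k\|^2\Big\},\\
\bg_k&=3L(\bc_k-\bz_k)+\Phi(\bz_k)-\Phi(\bc_k),\qquad\bnu_k=\bg_k/\|\bg_k\|,\\
\pi_k&\propto\pi_{k-1}e^{-\phi_k},\qquad\phi_k(\bz)=\Big(1+\frac{\ip{\bnu_k}{\bz-\bc_k}}{2\tau}\Big)_+.
\end{aligned}}
\end{equation}
Each $\pi_k$ is normalized to have mass one, and $\bnu_k$ is any unit vector if $\bg_k=\zero$. At the end, the method chooses the weights in \eqref{eq:average} to minimize $\max_{\bzeta\in D}G(\bzeta)$ and returns $\bar\bx\in\Omega$.

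\begin{remark}
The method uses $4K$ evaluations of $F$. The centroids and the final weights require no further evaluations, but they are expensive to compute. Our claim for this method concerns evaluations only.
\end{remark}

The vector $\bg_k$ is the residual of a forward-backward-forward step \cite{Tseng}. Our first lemma shows that a point with a large value of $\Gamma(\bz_k,\cdot)$ lies far from $\bc_k$ in the direction $-\bnu_k$.

\begin{lemma}\label{lem:cut}
Suppose that
\begin{equation}\label{eq:observed}
\|\Phi(\bz_k)-\Phi(\bc_k)\|\le3L\|\bz_k-\bc_k\|,
\end{equation}
as is guaranteed by Assumption~\ref{as:lip}. Then $\Gamma(\bz_k,\bzeta)\le\frac{3L}{2}\ip{\bnu_k}{\bc_k-\bzeta}_+^2$ for all $\bzeta\in D$.
\end{lemma}

\begin{proof}
The optimality condition for $\bz_k$ gives $\Gamma(\bz_k,\bzeta)\le\ip{\bg_k}{\bz_k-\bzeta}$. Condition \eqref{eq:observed} reads $\|\bg_k-3L(\bc_k-\bz_k)\|\le3L\|\bc_k-\bz_k\|$. Squaring it gives $\|\bg_k\|^2\le6L\ip{\bg_k}{\bc_k-\bz_k}$. Hence
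\[
\Gamma(\bz_k,\bzeta)\le\|\bg_k\|\ip{\bnu_k}{\bc_k-\bzeta}-\frac{\|\bg_k\|^2}{6L},
\]
and it remains to maximize over the scalar $\|\bg_k\|\ge0$.
\end{proof}

The second lemma limits how long one point can stay that far away. It combines the change-of-measure argument for exponential weights (see, e.g., \cite{Hoeven}) with Gr\"unbaum's inequality in the following form \cite[Lemma~5.12]{LovaszVempala}: a log-concave probability density gives mass at least $1/e$ to every half-space containing its mean.

\begin{lemma}\label{lem:count}
If $\bzeta=(\bu,\bv)$ satisfies $\ip{\bnu_k}{\bc_k-\bzeta}\ge4\tau$ for all $k=1,\dots,K$, then
\begin{equation}\label{eq:count}
K\le\frac{4\|\bu-\bx_0\|^2}{\tau^2}+\frac{8\|\bv\|_1}{\tau}.
\end{equation}
\end{lemma}

\begin{proof}
We bound $Z=\int\pi_0\exp(-\sum_{k=1}^K\phi_k)$ from both sides. The functions $\phi_k$ are convex, so every $\pi_k$ is log-concave. Also, $\phi_k\ge0$ everywhere and $\phi_k\ge1$ on the half-space $\ip{\bnu_k}{\bz-\bc_k}\ge0$. By Gr\"unbaum's inequality,
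\begin{equation}\label{eq:Zupper}
Z=\prod_{k=1}^K\int\pi_{k-1}e^{-\phi_k}\le(1-e^{-1}+e^{-2})^K\le e^{-K/4}.
\end{equation}

Next, let $\bxi\in\R^{2n}$ have independent entries with density $e^{-|t|/\tau}/(2\tau)$. They have mean zero and variance $2\tau^2$. Substituting $\bz=\bzeta+\bxi$ in $Z$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:Zlower}
-\ln Z\le\frac1\tau\mathbb E\big[\|\bzeta-\bz_0+\bxi\|_1-\|\bxi\|_1\big]+\sum_{k=1}^K\mathbb E\,\phi_k(\bzeta+\bxi).
\end{equation}
For $s\in\R$, direct integration gives
\[
\frac1\tau\mathbb E\big[|\tau s+\xi_1|-|\xi_1|\big]=|s|+e^{-|s|}-1\le\min\{s^2/2,|s|\}.
\]
Use the quadratic bound for the first $n$ coordinates and the linear bound for the last $n$. The first term on the right of \eqref{eq:Zlower} is then at most $\|\bu-\bx_0\|^2/(2\tau^2)+\|\bv\|_1/\tau$.

For the sum, put $Y_k=\ip{\bnu_k}{\bxi}/(2\tau)$, so that $\mathbb EY_k^2=1/2$. The hypothesis on $\bzeta$ gives $\phi_k(\bzeta+\bxi)\le(Y_k-1)_+\le Y_k^2/4$. The sum is therefore at most $K/8$. Since $-\ln Z\ge K/4$ by \eqref{eq:Zupper}, we obtain \eqref{eq:count}.
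\end{proof}

\begin{theorem}\label{thm:centroid}
Under Assumptions~\ref{as:mono}--\ref{as:comp}, the output $\bar\bx\in\Omega$ of \eqref{eq:centroid} satisfies
\begin{equation}\label{eq:rate2}
|F_i(\bar\bx)|^2\le180^2\left(l_i+\frac{160^2L}{K^2}\right)\frac{LR^2}{K},\qquad i=1,\dots,n.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bzeta=(\bu,\bv)\in D$. Since $\sqrt{\tilde l_i}\ge160\sqrt L/K$, we have $\|\bv\|_1\le2aK/(160\sqrt L)=\tau K/16$. The right-hand side of \eqref{eq:count} is thus at most $4K/9+K/2<K$. By Lemma~\ref{lem:count}, some $k$ has $\ip{\bnu_k}{\bc_k-\bzeta}<4\tau$. Lemma~\ref{lem:cut} now gives
\[
\min_{1\le k\le K}\Gamma(\bz_k,\bzeta)\le24L\tau^2\le a^2,\qquad\forall\,\bzeta\in D.
\]
The set $D$ is compact and convex, and each $\Gamma(\bz_k,\cdot)$ is concave and continuous. By the minimax theorem \cite{Sion}, the chosen weights satisfy $G\le a^2$ on $D$.

As $\bz^*\in D$, Lemma~\ref{lem:cert} applies, and $q(\bar\bw)\le a$. Take $\bd=\pm a\,\tilde l_i^{-1/2}e_i$. Then $q(\bd)=a$ and $(\bar\bx,\bar\bw+\bd)\in D$, so \eqref{eq:cert} yields
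\[
a\,\tilde l_i^{-1/2}\,|F_i(\bar\bx)|\le a^2+2a^2+6a^2+3a^2=12a^2.
\]
Substituting $a=15R\sqrt{L/K}$ proves \eqref{eq:rate2}.
\end{proof}

The value of $L$ entered this proof only through the observable inequalities \eqref{eq:observed}. A doubling scheme can therefore remove both $L$ and $R$ from the input. The details are in Appendix~\ref{app:free}.

\begin{corollary}\label{cor:free}
Under Assumptions~\ref{as:mono}--\ref{as:comp}, a deterministic method given only $\Omega$, $\bx_0$, $l_1,\dots,l_n$, and $\varepsilon>0$ finds $\bx\in\Omega$ with $\|F(\bx)\|_\infty\le\varepsilon$ using
\[
O\!\left(1+\frac{l_{\max}LR^2}{\varepsilon^2}+\Big(\frac{LR}{\varepsilon}\Big)^{2/3}\right)
\]
evaluations of $F$.
\end{corollary}

From the same input, \eqref{eq:source} guarantees $O(1+(nl_{\max}^2+L^2)R^2/\varepsilon^2)$ evaluations.

\section{A Matching Lower Bound}\label{sec:lower}

In this section a method knows $\Omega$, $\bx_0$, $L$, $R$, and the $l_i$. It evaluates $F$ at $K$ adaptively chosen points of $\R^n$, with unrestricted computation in between, and returns some $\hat\bx\in\Omega$.

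We use the resisting-oracle technique of Nemirovsky \cite{Nemirovsky} to hide half of a skew-symmetric chain. To obtain the term in $l_{\max}$, we couple the hidden half to the constrained coordinate in such a way that the symmetric part of the matrix has rank one and a small diagonal.

\begin{theorem}\label{thm:lower}
Let $0<l\le L$, $R>0$, $K\ge1$, and $n\ge4K+5$. Let $\Omega=\{\bx:x_1\ge0\}$ and $\bx_0=\zero$. For every deterministic method there is an affine $F$ that satisfies Assumptions~\ref{as:mono}--\ref{as:comp} with all $l_i=l$, has a zero $\bx^*\in\Omega$ with $\|\bx^*\|\le R$, and obeys
\begin{equation}\label{eq:lower}
\|F(\hat\bx)\|_\infty^2\ge\frac1{16}\max\left\{\frac{lLR^2}{K+1},\ \frac{L^2R^2}{(K+1)^3}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $N=K+1\ge2$. We may assume $n=4N+1$, since $F$ can ignore further coordinates and vanish in them. Write $\bx=(t,\by)\in\R\times\R^{4N}$. For orthonormal $\bb_1,\dots,\bb_{2N}\in\R^{4N}$, to be chosen, let $\bb_0=\bb_{2N+1}=\zero$ and
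\[
\bA=\frac12\sum_{j=1}^{2N-1}\big(\bb_j\bb_{j+1}^T-\bb_{j+1}\bb_j^T\big),\qquad
\bh=\frac1{2N}\bb_{N+1}+\frac1N\sum_{j=N+2}^{2N}\bb_j.
\]
Then $\bA$ is skew-symmetric, $\|\bA\|\le1$, $\bA\bb_j=\frac12(\bb_{j-1}-\bb_{j+1})$, and $\|\bh\|^2\le1/N$.

If $l\ge L/N^2$, set $\theta=l/L$, $\beta=R/\sqrt{2N}$, and
\begin{equation}\label{eq:hard1}
F(t,\by)=\frac L4\Big(\theta t+\sqrt{2\theta}\big(\beta-2\ip{\bh}{\by}\big),\ \ \bA\by+2\ip{\bh}{\by}\bh-\frac\beta2\bb_1\Big).
\end{equation}
If $l<L/N^2$, set $\beta=R/\sqrt N$ and
\begin{equation}\label{eq:hard2}
F(t,\by)=L\Big(0,\ \ \bA\by-\frac\beta2\bb_1\Big).
\end{equation}

\emph{Choice of the vectors.} Let $(t_k,\by_k)$ be the $k$th query for $k<N$, and the output for $k=N$. When this point is produced, choose a unit vector $\bb_k$ orthogonal to $\by_1,\dots,\by_k,\bb_1,\dots,\bb_{k-1}$. Answer a query by substituting
\begin{equation}\label{eq:answer}
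\ip{\bh}{\by_k}=0,\qquad\bA\by_k=\frac12\sum_{1\le j<k}\ip{\bb_j}{\by_k}(\bb_{j-1}-\bb_{j+1})
\end{equation}
into \eqref{eq:hard1} or \eqref{eq:hard2}. The answer involves only $\bb_1,\dots,\bb_k$.

Afterwards, let $W$ be the orthogonal complement of $\by_1,\dots,\by_N,\bb_1,\dots,\bb_N$, so that $\dim W\ge2N$. An extreme point $\bff$ of $W\cap[-1,1]^{4N}$ has at least $2N$ entries equal to $\pm1$. Otherwise a nonzero vector of $W$ would vanish on all such entries, and $\bff$ could be moved along it in both directions. Choose orthonormal $\bb_{N+1},\dots,\bb_{2N}$ in $W$, and rotate them within $W$ so that $\bh$ is parallel to $\bff$. Then
\begin{equation}\label{eq:flat}
\|\bh\|_\infty^2\le\frac{\|\bh\|^2}{2N}\le\frac1{2N^2}.
\end{equation}
We now have $\by_k\perp\bb_j$ for all $j\ge k$. Thus \eqref{eq:answer} holds for $k=1,\dots,N$, and all answers agree with the final mapping $F$.

\emph{The case $l\ge L/N^2$.} The linear part of \eqref{eq:hard1} has quadratic form
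\[
\frac L4\big(\sqrt\theta\,t-\sqrt2\ip{\bh}{\by}\big)^2,
\]
so $F$ is monotone. Without the factor $L/4$, its block-diagonal part has norm at most $1+2/N\le2$, and its off-diagonal block has norm $2\sqrt{2\theta}\|\bh\|\le2$. Hence $F$ is $L$-Lipschitz. Its diagonal entries are $l/4$ and $Lh_i^2/2$, and they lie in $[0,l]$ by \eqref{eq:flat}.

Let $\bp=\sum_{j=1}^{2N}\min\{1,(2N+1-j)/N\}\,\bb_j$. Then $\|\bp\|^2\le2N$ and $\bA\bp=\frac12\bb_1-\bh$. Since $\ip{\bp}{\bA\bp}=0$, we get $\ip{\bh}{\bp}=\frac12$. It follows that $\bx^*=(0,\beta\bp)$ is a feasible zero of norm at most $R$. At the output, $t_N\ge0$ and $\ip{\bh}{\by_N}=0$. Therefore
\[
F_1(\hat\bx)^2\ge\frac{L^2}{16}\cdot2\theta\beta^2=\frac{lLR^2}{16N}.
\]

\emph{The case $l<L/N^2$.} The linear part of \eqref{eq:hard2} is skew-symmetric with norm at most $L$, so all three assumptions hold. The point $\bx^*=(0,\beta\sum_{j=1}^N\bb_{2j})$ is a feasible zero of norm $R$. The vector $\bo=\sum_{j=1}^N\bb_{2j-1}$ satisfies $\bA\bo=-\frac12\bb_{2N}\perp\by_N$ and $\|\bo\|_1\le\sqrt{4N}\|\bo\|=2N$. Hence
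\[
2N\|F(\hat\bx)\|_\infty\ge L\,\big|\ip{\bo}{\bA\by_N-\tfrac\beta2\bb_1}\big|=\frac{L\beta}2,
\]
that is, $\|F(\hat\bx)\|_\infty^2\ge L^2R^2/(16N^3)$.

In each case the bound obtained is the larger of the two terms in \eqref{eq:lower}.
\end{proof}

\begin{corollary}\label{cor:minimax}
Let $K\ge1$ and $n\ge4K+5$. Over all problems \eqref{eq:problem} with given $l_{\max}\le L$ and $R$, the smallest worst-case value of $\|F(\hat\bx)\|_\infty^2$ achievable by a deterministic method with $K$ evaluations has the order \eqref{eq:minimax}.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For $K\ge4$, apply Theorem~\ref{thm:centroid} with $\lfloor K/4\rfloor$ iterations. For $K<4$, return $\bx_0$, which has $\|F(\bx_0)\|\le LR$.
\end{proof}

\begin{remark}
(i) Like \eqref{eq:source}, the rate \eqref{eq:minimax} is uniform over all sets $\Omega$. Particular sets can be easier. For $\Omega=\R^n$, the anchored bound $O(L^2R^2/K^2)$ has smaller order than \eqref{eq:minimax} when $K\gg\kappa$. Theorem~\ref{thm:lower} shows that a single sign constraint removes this advantage.

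(ii) The optimal rate changes at $K\approx\sqrt\kappa$. The squared residual decreases like $K^{-3}$ before that point and like $K^{-1}$ after it.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Componentwise Lipschitz constants reduce the complexity of constrained monotone equations. Under the assumptions of \cite{LiuXia}, the bound of order $(nl_{\max}^2+L^2)R^2/K$ can be replaced by $l_{\max}LR^2/K+L^2R^2/K^3$, and each component $F_i$ is controlled by its own constant $l_i$. For $n\ge4K+5$, deterministic methods can improve this bound on $\|F\|_\infty^2$ by at most an absolute factor. When $K\ge\kappa$, the optimal order is already reached by an iteration made of two evaluations, a projection, and a soft-thresholding step.

\textbf{Future work.} Our results are theoretical, and the numerical constants, especially in Theorem~\ref{thm:centroid}, are large. It would be useful to obtain the $K^{-3}$ term with cheap iterations. We have not proved that this term is necessary for randomized methods, nor determined the exact rate when $K$ is much larger than $n$. The complexity measured in evaluations of single components also remains open.

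\appendix

\section{Unknown Lipschitz Constant and Initial Distance}\label{app:free}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Let $f=\|F(\bx_0)\|_\infty=|F_i(\bx_0)|$. If $f\le\varepsilon$, return $\bx_0$. Otherwise $Q=LR/\varepsilon>1$.

One greedy mini-extragradient step supplies the initial guesses. Put $\by=\bx_0-F_i(\bx_0)e_i/(2l_i)$ and
\[
L_0=\max\left\{l_i,\ \frac{\|F(\by)-F(\bx_0)\|}{\|\by-\bx_0\|}\right\}\le L,\qquad R_0=\frac{f^2}{6L_0\|F(\bx_0)\|}.
\]
By \eqref{eq:comp} and monotonicity,
\[
\frac{f^2}{4l_i}\le\ip{F(\by)}{\bx_0-\by}\le\ip{F(\by)}{\bx_0-\bx^*}\le R\Big(\|F(\bx_0)\|+\frac{L_0f}{2l_i}\Big)\le\frac{3L_0R}{2l_i}\|F(\bx_0)\|.
\]
Thus $R_0\le R$. Since $\|F(\bx_0)\|\le LR$ and $f>\varepsilon$, we also have $LR/(L_0R_0)\le6Q^2$.

Start from $(\hat L,\hat R)=(L_0,R_0)$. Run \eqref{eq:centroid} from $\bx_0$ with $(\hat L,\hat R)$ in place of $(L,R)$ and with $K=\lceil M(\hat L,\hat R)\rceil$, where
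\[
M(\hat L,\hat R)=2\cdot180^2\left(\frac{l_{\max}\hat L\hat R^2}{\varepsilon^2}+\Big(\frac{\hat L\hat R}{\varepsilon}\Big)^{2/3}\right).
\]
Evaluate $F(\bar\bx)$, and stop if $\|F(\bar\bx)\|_\infty\le\varepsilon$. Otherwise, double $\hat L$ if \eqref{eq:observed} failed with $\hat L$ in some iteration, and double $\hat R$ if it did not. Then repeat.

A failure of \eqref{eq:observed} implies $\hat L<L$. If there is no failure and $\hat R\ge R$, the proof of Theorem~\ref{thm:centroid} gives \eqref{eq:rate2} with $(\hat L,\hat R)$. By the choice of $M$, each of its two terms is at most $\varepsilon^2/2$, and the procedure stops. Hence $\hat L\le2L$ and $\hat R\le2R$ throughout, and there are at most $1+\log_2(24Q^2)$ runs.

A run costs at most $4M(\hat L,\hat R)+5$ evaluations, and $M$ grows by a factor of at least $2^{2/3}$ between runs. The total is $O(M(2L,2R)+\log(24Q^2))$. Since $Q>1$, the logarithm is $O(Q^{2/3})$.
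\end{proof}

\section{Randomized Methods}\label{app:random}

The methods of \cite{LiuXia} include two randomized variants. We show that randomization cannot improve the first term of \eqref{eq:minimax} in high dimension. The proof uses a randomly rotated chain with thresholds, as in \cite{Carmon}. We need the spherical cap estimate \cite[Lemma~2.2]{Ball}: if $\bb$ is uniform on the unit sphere of $\R^d$ and $\|\by\|\le1$, then $\Pr(\ip{\bb}{\by}>\alpha)\le e^{-d\alpha^2/2}$ for $\alpha\ge0$.

\begin{theorem}\label{thm:random}
Let $l$, $L$, $R$, $K$, $\Omega$, and $\bx_0$ be as in Theorem~\ref{thm:lower}. Put $N=K+1$, $m=N+\lceil8N^3\ln(2N^2)\rceil$, and $s=\lceil L/l\rceil$, and let $n\ge1+ms$. For every randomized method with $K$ evaluations and output $\hat\bx\in\Omega$, there is an $F$ that satisfies Assumptions~\ref{as:mono}--\ref{as:comp} with all $l_i=l$, has a zero in $\Omega$ of norm at most $R$, and obeys
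\[
\mathbb E\|F(\hat\bx)\|_\infty^2\ge\frac{lLR^2}{32(K+1)}.
\]
\end{theorem}

\begin{proof}
Let $\bb_1,\dots,\bb_N$ be a uniformly random orthonormal system in $\R^m$. Put $\beta=R/\sqrt N$, let $P$ be the projection onto $\{\by\in\R^m:\|\by\|\le R\}$, and define
\[
\psi_j(\by)=\Big(\ip{\bb_j}{P\by}-\frac\beta{2N}\Big)_+,\qquad
T(t,\by)=\Big(\psi_N(\by)-\frac\beta2,\ \ \beta\bb_1+\sum_{j=1}^{N-1}\psi_j(\by)\bb_{j+1}\Big).
\]
By orthonormality, $T$ is nonexpansive. It fixes $(0,\by^*)$, where $\by^*=\beta\sum_{j=1}^N(1-\frac{j-1}{2N})\bb_j$ has norm at most $R$.

Choose disjoint sets $I_1,\dots,I_m\subseteq\{2,\dots,n\}$ of size $s$. Define $\bU\bx=(t,\by)$ by $t=\sqrt{l/L}\,x_1$ and $y_j=s^{-1/2}\sum_{i\in I_j}x_i$. Then $\|\bU\|\le1$ and $\|\bU e_i\|^2\le l/L$. Consequently,
\[
F(\bx)=\frac L2\,\bU^T\big(\bU\bx-T(\bU\bx)\big)
\]
is monotone and $L$-Lipschitz, and satisfies \eqref{eq:comp} with $l_i=l$. The point $\bU^T(0,\by^*)$ is a feasible zero of norm at most $R$.

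Fix the random seed of the method. Consider an auxiliary run in which the $k$th query is answered with $\psi_j$ replaced by zero for all $j\ge k$. Let $(t_k,\by_k)$ be the image under $\bU$ of its $k$th point, the $N$th point being the output. This point depends only on $\bb_1,\dots,\bb_{k-1}$. Given these vectors, each $\bb_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. The cap estimate gives
\[
\Pr\big(\psi_j(\by_k)>0\big)\le\exp\!\Big(-\frac{m-N}{8N^3}\Big)\le\frac1{2N^2}.
\]
With probability at least $1/2$, therefore, $\psi_j(\by_k)=0$ for all $k\le j\le N$. On this event the auxiliary run coincides with the true run, by induction on $k$, and
\[
F_1(\hat\bx)=\frac{\sqrt{lL}}2\Big(t_N+\frac\beta2\Big)\ge\frac{\sqrt{lL}\,R}{4\sqrt N}.
\]
Averaging over the seed and the orthonormal system shows that some fixed system gives the stated bound.
\end{proof}

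\end{document}
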